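# Recoverable Robust Knapsacks: the Exact Risk of Planning with Averages of Independent Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the recoverable robust knapsack problem of Büsing, Koster and Kutschka, up to $k$ items may be deleted once the actual weights are known. Suppose that the average weights of the selected items fill at most a fraction $\rho\le 1$ of the capacity, and that the actual weights are independent, nonnegative and otherwise arbitrary. How likely is it that $k$ deletions do not suffice?

We show that for every $k\ge1$ the least upper bound on this probability, over all numbers of items and all such distributions, is
$$\sup_{j=1,2,\dots}\ \Pr[\mathrm{Poisson}(j\rho)\ge j+k].$$
In particular, a sum of independent nonnegative random variables with finite means, minus its largest term, is at most the expected sum with probability at least $1/2$. If no weight exceeds a fraction $1/J$ of the capacity, for an integer $J$, the exact bound is obtained by restricting to $j\ge J$.

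As a consequence, we determine the largest first stage capacity that keeps the risk at most $\varepsilon$ for all independent weights. For $\varepsilon=1\%$ it is $1\%$ of the real capacity without recovery, and about $15\%$, $41\%$ and $74\%$ with one, two and five deletions.

**keywords:** recoverable robustness, knapsack, trimmed sums, Markov inequality, gain of recovery

## 1 Introduction

**Motivation** An antenna in a wireless network shares its bandwidth among users whose data rates fluctuate. Büsing, Koster and Kutschka [4] proposed to plan such a cell in two stages. The first stage selects users by a knapsack constraint on their average rates. The second stage confronts this selection with snapshots of the actual rates, in each of which up to $k$ users may be refused. A selection that still overloads the antenna after its $k$ heaviest users are refused is called an rrKP cover.

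In that model the two stages have unrelated data, and a solution is protected against the listed snapshots only. In the application, however, the first stage weights are the averages of the second stage weights. We therefore ask how much protection the first stage constraint provides on its own. *If a selection fits on average, how often can it be an rrKP cover?*

For $k=0$ the answer is Markov's inequality, even for independent users, because a single rare and heavy user attains it. Recovery removes such a user. It is much less effective against many light users, but independent light users rarely deviate together. The worst case has to balance these two effects, and it could in principle mix users of many sizes and activity levels.

**Related Results** Recoverable robustness is due to Liebchen et al. [11]. For knapsacks, the complexity, cover inequalities and experimental gain of recovery under discrete scenarios are treated in [4]. Budgeted uncertainty is considered in [2, 3] and, for more general 0-1 problems with deletions, in [1]. These works optimize against a given uncertainty set.

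Without deletions, tail bounds from independence and means alone are the subject of conjectures of Samuels [15] and Feige [5]. Fu et al. [6] and Nie and Wei [13] proved Feige's $1/e$ bound using a theorem of Vlassis and Thomas [17], and Ling [12] proved Samuels' conjecture. When only the total mean is prescribed, no bound on the full sum can improve on Markov's inequality.

The closest result with deletions that we know is by Harris, Pensyl, Srinivasan and Trinh [7]. They show that, with probability $1-\varepsilon$, deleting $O(\sqrt{n\log(1/\varepsilon)})$ terms brings a sum of $n$ independent nonnegative variables down to its mean. This does not determine the risk for a fixed recovery budget. In the special case where all weights take only the value $0$ and one common positive value, deletions merely shift a threshold, and the classical results of Hoeffding [9] and of Jogdeo and Samuels [10] on Bernoulli trials apply.

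Our proof borrows several ideas. The reduction to two-point distributions is standard (see [5, 12]). The decomposition by a pivotal item is familiar from Russo's formula [14], and the use of a growing chain of item sets was inspired by [17]. Moving weight between two coordinates of an extremal vector goes back at least to [9].

**Model and Notation** For a nonnegative vector $w=(w_1,\dots,w_n)$ and an integer $k\ge0$, the *residual weight*
$$r_k(w)=\min_{|K|\le k}\ \sum_{i\notin K}w_i$$
is the sum of all entries except the $k$ largest. An item set $X$ is an *rrKP cover* in a scenario with weights $w$ and capacity $c>0$ if $r_k(w_X)>c$, where $w_X$ is the restriction of $w$ to $X$. This is the scenario condition of [4], extended to real weights. Profits and the number $\ell$ of items that may be added have no influence on it.

**Definition 1.1** (Safe Load)**.** An *independent scenario of load at most $\rho$* consists of a capacity $c>0$ and independent nonnegative random weights $W=(W_1,\dots,W_n)$ of the selected items with $\sum_i \mathbb E W_i\le\rho c$. The load $\rho$ is *$(k,\varepsilon)$-safe* if $\Pr[r_k(W)>c]\le\varepsilon$ for every $n$ and every such scenario. The largest $(k,\varepsilon)$-safe load is denoted by $\rho_k(\varepsilon)$.

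Thus, with first stage weights $w_i^0=\mathbb EW_i$, the value $c^0=\rho_k(\varepsilon)\,c$ is the largest first stage capacity that always guarantees a risk of at most $\varepsilon$.

We write $x_+=\max\{x,0\}$ and $\mathrm{Poi}(\lambda)$ for a Poisson variable with mean $\lambda$. For integers $j,k\ge1$ let
$$\pi_j(k,\rho)=\Pr[\mathrm{Poi}(j\rho)\ge j+k]=\int_0^{j\rho}\frac{x^{j+k-1}e^{-x}}{(j+k-1)!}\,dx,\qquad \Pi_k(\rho)=\sup_{j\ge1}\pi_j(k,\rho). \tag{1}$$
Both quantities are nondecreasing in $\rho$.

**Results** We prove that $\Pi_k(\rho)$ is the exact worst-case probability of an rrKP cover in independent scenarios, for all $k\ge1$ and $0<\rho\le1$. The worst case is approached by many rarely active items of one common weight $c/j$, together with one item of negligible weight. We also obtain the exact bound when all weights are at most $c/J$ for an integer $J$. We first solve an extremal problem for a single weight vector (Section 2) and then reduce arbitrary independent weights to it (Section 3). From this we determine the safe loads and derive tight guarantees for discrete scenario sets (Section 4).

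## 2 Extremal Weight Vectors

For $\rho>0$ and a nonnegative vector $v\neq0$, define
$$D_{\rho,v}(z)=e^{-\rho z}\prod_i(1+zv_i)_+,\qquad R_\rho(v)=\frac{\int_{-\infty}^0D_{\rho,v}(z)\,dz}{\int_{-\infty}^{\infty}D_{\rho,v}(z)\,dz}.$$
In Section 3 the items will arrive at random times, and $R_\rho(v)$ will control the probability that a cover is completed before time $0$. The following lemma shows that the worst vectors have equal nonzero entries.

**Lemma 2.1.** *Let $k,J\ge1$ be integers, $\rho>0$, and $v\in\mathbb R_{\ge0}^n$ with $r_{k-1}(v)\ge1$. Assume that $J=1$ or that all entries of $v$ are at most $1/J$. Then*
$$R_\rho(v)\le\max_{J\le j\le n-k+1}\pi_j(k,\rho).$$

*Proof.* Lowering an entry of $v$ can only increase $D_{\rho,v}$ on $z<0$ and decrease it on $z>0$. Hence it does not decrease $R_\rho(v)$. We lower the $k-1$ largest entries to the $k$-th largest one and then divide the vector by $r_{k-1}(v)$. The result lies in
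$$V=\{u\in[0,1/J]^n\mid \text{the $k$ largest entries of $u$ are equal and } r_{k-1}(u)=1\}.$$
The set $V$ is compact. Each of its vectors has an entry of at least $1/n$, so $R_\rho$ is continuous on $V$. We may therefore assume that $v$ maximizes $R_\rho$ over $V$.

Let $t$ be the largest entry of $v$, let $a\ge k$ be its multiplicity, and put $j=a-k+1$. Let $s_1,\dots,s_b$ be the entries in the open interval $(0,t)$. Then
$$jt+s_1+\dots+s_b=1,\qquad t\le 1/J. \tag{2}$$
If $b=0$, then $t=1/j$ and $J\le j\le n-k+1$. The substitution $x=\rho(j+z)$ and (1) give $R_\rho(v)=\pi_j(k,\rho)$, as required. It remains to exclude $b\ge1$.

Put $\alpha=R_\rho(v)\in(0,1)$. Let $\sigma(z)=\alpha$ for $z\ge0$ and $\sigma(z)=\alpha-1$ for $z<0$. Keeping $\alpha$ and $a$ fixed, consider
$$G(t,s_1,\dots,s_b)=\int_{-1/t}^\infty\sigma(z)\,e^{-\rho z}(1+zt)^a\prod_{i=1}^b(1+zs_i)\,dz .$$
This function is smooth near the given point. For a nearby vector $u$ of the same form it equals $(\alpha-R_\rho(u))\int D_{\rho,u}$. Thus $G=0$ at the given point, and this point is a local minimum of $G$ subject to (2).

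We denote partial derivatives by subscripts, with $i$ standing for $s_i$, and write $\langle f\rangle=\int_{-1/t}^\infty\sigma D_{\rho,v}f\,dz$. Since $(1+zt)^a$ vanishes at the lower limit,
$$G_1=\Big\langle\frac z{1+zs_1}\Big\rangle,\qquad G_t=a\Big\langle\frac z{1+zt}\Big\rangle,\qquad G_{t1}=a\Big\langle\frac{z^2}{(1+zt)(1+zs_1)}\Big\rangle .$$
We have $G_1>0$ because $z\sigma(z)>0$ for $z\ne0$. Replacing $(t,s_1)$ by $(t-\eta,s_1+j\eta)$ preserves (2) for small $\eta>0$, so $G_t\le jG_1$. Consequently,
$$(t-s_1)\,G_{t1}=aG_1-G_t\ge(k-1)G_1\ge0. \tag{3}$$

*Case 1: $b\ge2$.* Replacing $(s_1,s_2)$ by $(s_1+\eta,s_2-\eta)$ is allowed for small $\eta$ of either sign. It changes $G$ by $\eta(G_1-G_2)-\eta^2G_{12}$. Hence
$$G_{12}=\Big\langle\frac{z^2}{(1+zs_1)(1+zs_2)}\Big\rangle\le0 .$$
The integrand of $G_{t1}/a$ is that of $G_{12}$ multiplied by $(1+zs_2)/(1+zt)$. This factor is smaller than $1$ for $z>0$, where $\sigma>0$. It is larger than $1$ for $-1/t<z<0$, where $\sigma<0$. Therefore $G_{t1}/a<G_{12}\le0$, contradicting (3).

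*Case 2: $b=1$.* Write $s=s_1$. From $0<1-jt<t$ we get $1/(j+1)<t<1/j$. So $t\ne1/J$, and the inequality in (2) is strict. The move to $(t-\eta,s+j\eta)$ is then allowed for both signs of $\eta$. As $G_{11}=0$, minimality gives
$$G_t=jG_1\qquad\text{and}\qquad G_{tt}-2jG_{t1}\ge0. \tag{4}$$
With $\beta=at+s-\rho$, the function $D=D_{\rho,v}$ satisfies
$$D'(z)=D(z)\Big(\beta-\frac{at^2z}{1+zt}-\frac{s^2z}{1+zs}\Big)\qquad\text{for } z>-1/t .$$
Since $D(-1/t)=D(\infty)=0$ and $D(0)=1$, we have $\int\sigma D'=(\alpha-1)-\alpha=-1$. This yields
$$t^2G_t+s^2G_1=1+\beta G ,$$
and the same derivation applies at all nearby $(t,s)$. We differentiate this identity with respect to $s$ and to $t$, and evaluate at the given point, where $G=0$:
$$t^2G_{t1}=(\beta-2s)G_1,\qquad t^2G_{tt}=(\beta-2t)G_t-s^2G_{t1}.$$
Using $G_t=jG_1$, $G_{t1}\ge0$, $G_1>0$ and $t>s$, we obtain
$$t^2G_{tt}\le j(\beta-2t)G_1<j(\beta-2s)G_1=jt^2G_{t1}.$$
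Hence $G_{tt}-2jG_{t1}<-jG_{t1}\le0$, contradicting (4). □

## 3 The Probability of an rrKP Cover

The factors $1+zv_i$ of Section 2 describe items that are almost never active. An item that is active with probability $q$ leads to a different factor. We first show that it is an average of the simpler ones, provided that part of the weight is made deterministic.

**Lemma 3.1.** *Let $h>0$, $0<q<1$ and $\mu=qh$. There is a random variable $\Delta$ with values in $[0,\mu]$ such that*
$$\frac{e^{\mu z}-(1-q)}{q}=\mathbb E\big[e^{\Delta z}\,(1+z(h-\Delta))\big]\qquad\text{for all } z\in\mathbb R .$$

*Proof.* Let $\Delta$ have the density $\frac{h(1-q)}{q}(h-x)^{-2}$ on $[0,\mu]$. The identity follows by integrating
$$\frac{d}{dx}\,\frac{e^{xz}}{h-x}=\frac{e^{xz}(1+z(h-x))}{(h-x)^2}$$
over $[0,\mu]$ and using $h-\mu=h(1-q)$. The case $z=0$ shows that the density integrates to $1$. □

**Theorem 3.2.** *Let $k\ge1$, $n>k$ and $0<\rho\le1$. Every independent scenario with $n$ items and load at most $\rho$ satisfies*
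$$\Pr[r_k(W)\ge c]\le\max_{1\le j\le n-k}\pi_j(k,\rho)\le\Pi_k(\rho). \tag{5}$$
*If in addition $W_i\le c/J$ for all $i$ and an integer $J\ge1$, then*
$$\Pr[r_k(W)\ge c]\le\sup_{j\ge J}\pi_j(k,\rho). \tag{6}$$

*Proof.* We scale to $c=1$. The claim is trivial if all means vanish. Since the bounds are nondecreasing in $\rho$, we may assume $\sum_i\mathbb EW_i=\rho$. Let $\alpha$ denote the maximum in (5) or the supremum in (6), according to the claim being proved. We use two immediate properties of the residual weight:
$$r_k(u+w)\le\sum_iu_i+r_k(w)\quad\text{for } u,w\ge0,\qquad\qquad r_k(w)\le r_{k-1}(w'), \tag{7}$$
where $w'$ is obtained from $w$ by dropping any one entry. The first property also holds for $k=0$.

*Step 1: two-point weights.* A distribution $\nu$ with finite mean $\mu$ is a mixture of distributions with mean $\mu$ on at most two points of its support. Indeed, keep the atom at $\mu$, and mix the pairs $x<\mu<y$ proportionally to $(y-x)\,\nu(dx)\,\nu(dy)$ (see [12, Proposition 2.3]). By independence, it suffices to treat weights with at most two values.

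Let $I$ be the set of items with nonconstant weight. If $I=\emptyset$, the weights are constants of sum $\rho\le1$, and $r_k(W)<1$ because $k\ge1$. So let $I\ne\emptyset$. For $i\in I$, the weight $W_i$ exceeds its smaller value by $h_i>0$ with probability $q_i\in(0,1)$. In that event we call $i$ *active*. Let $\mu_i=q_ih_i$, and let $d$ be the sum of the smallest values of all $n$ weights. Then
$$d+\sum_{i\in I}\mu_i=\rho,\qquad d<1.$$

Call $A\subseteq I$ *critical* if $d+r_k(h_A)\ge1$. The empty set is not critical, and supersets of critical sets are critical. By (7), $r_k(W)\ge1$ implies that the set of active items is critical. We may assume that $I$ is critical, since otherwise the probability in question is $0$.

*Step 2: arrival times.* Give the items $i\in I$ independent real arrival times $\tau_i$ with
$$\Pr[\tau_i>z]=\min\{1,(1-q_i)e^{-\mu_iz}\}.$$
These are shifted exponential variables with $\Pr[\tau_i\le0]=q_i$. Hence the set of items that have arrived by time $0$ is distributed like the set of active items. Let $\tau$ be the first time at which the arrived items form a critical set. It suffices to show $\Pr[\tau\le0]\le\alpha$.

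Call $(B,i_0)$ *pivotal* if $B\subseteq I$ is not critical but $B\cup\{i_0\}$ is. Almost surely the arrival times are distinct, and exactly one pivotal pair has the property that $B$ is the set of items arriving before $i_0$. For this pair $\tau=\tau_{i_0}$. Thus the density of $\tau$ is the sum, over all pivotal pairs, of the functions
$$\varphi(z)=f_{i_0}(z)\prod_{i\in B}\Pr[\tau_i\le z]\prod_{i\in I\setminus(B\cup\{i_0\})}\Pr[\tau_i>z],$$
where $f_{i_0}$ is the density of $\tau_{i_0}$. We will prove for each pivotal pair that
$$(1-\alpha)\int_{-\infty}^0\varphi\le\alpha\int_0^\infty\varphi. \tag{8}$$
Summing (8) gives $(1-\alpha)\Pr[\tau\le0]\le\alpha\Pr[\tau>0]$, which is the claim.

*Step 3: one pivotal pair.* Put $g_i(z)=(e^{\mu_iz}-(1-q_i))/q_i$. Then
$$\Pr[\tau_i\le z]=q_ie^{-\mu_iz}g_i(z)_+,\qquad \Pr[\tau_i>z]\le(1-q_i)e^{-\mu_iz},\qquad f_i(z)\le\mu_i(1-q_i)e^{-\mu_iz}.$$
Both inequalities are equalities for $z\ge0$. Hence, for a constant $C>0$ depending on the pair,
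$$\varphi(z)\le C\,e^{-(\rho-d)z}\prod_{i\in B}g_i(z)_+,\qquad\text{with equality for } z\ge0 .$$
Choose independent variables $\Delta_i$, $i\in B$, as in Lemma 3.1, and set
$$v_i=h_i-\Delta_i>0,\qquad \delta=d+\sum_{i\in B}\Delta_i\le\rho-\mu_{i_0}<\rho .$$
By Jensen's inequality, $g_i(z)_+\le\mathbb E[e^{\Delta_iz}(1+zv_i)_+]$, again with equality for $z\ge0$. Therefore
$$\varphi(z)\le C\;\mathbb E\big[D_{\rho-\delta,v}(z)\big],\qquad\text{with equality for } z\ge0 .$$
By Tonelli's theorem, (8) follows if $R_{\rho-\delta}(v)\le\alpha$ for every outcome of $(v,\delta)$. Since $B\cup\{i_0\}$ is critical, (7) gives
$$1\le d+r_k(h_{B\cup\{i_0\}})\le d+r_{k-1}(h_B)\le\delta+r_{k-1}(v). \tag{9}$$

*Step 4: removing $\delta$.* To prove (5), put $v'=v/(1-\delta)$ and $\rho'=(\rho-\delta)/(1-\delta)$. Then $0<\rho'\le\rho$ because $\rho\le1$, and $r_{k-1}(v')\ge1$ by (9). The vector $v'$ has at most $n-1$ entries. Rescaling $z$ and applying Lemma 2.1 with $J=1$ gives
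$$R_{\rho-\delta}(v)=R_{\rho'}(v')\le\max_{1\le j\le n-k}\pi_j(k,\rho')\le\alpha .$$

To prove (6), note that $v_i\le h_i\le1/J$. By (9) and $\delta<1$, the vector $v$ has at least $k$ entries. Append $M$ entries $\delta/M$ to obtain $v^{(M)}$. For large $M$ the new entries are the smallest ones, so $r_{k-1}(v^{(M)})=r_{k-1}(v)+\delta\ge1$. Lemma 2.1 yields $R_\rho(v^{(M)})\le\alpha$. The factors $(1+z\delta/M)_+^M$ are bounded by $e^{\delta z}$ and converge to it. By dominated convergence, $R_{\rho-\delta}(v)=\lim_MR_\rho(v^{(M)})\le\alpha$. □

When the number of items is unrestricted, neither bound can be improved, even for the smaller event $r_k(W)>c$.

**Theorem 3.3.** *Let $k,J\ge1$ be integers and $0<\rho\le1$. The supremum of $\Pr[r_k(W)>c]$ over all $n$ and all independent scenarios of load at most $\rho$ equals $\Pi_k(\rho)$. Under the restriction $W_i\le c/J$ it equals $\sup_{j\ge J}\pi_j(k,\rho)$.*

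*Proof.* The upper bounds are Theorem 3.2. For the lower bounds, fix $j$ and $0<\eta<\min\{\rho,1/j\}$. Take one item of constant weight $\eta c$. Add $M$ items that independently have weight $c/j$ with probability $j(\rho-\eta)/M$, and weight $0$ otherwise. The load is $\rho$, and all weights are at most $c/J$ if $j\ge J$. Whenever at least $j+k$ of the $M$ items are active, $r_k(W)\ge c+\eta c$. As $M\to\infty$ and then $\eta\to0$, the probability of this event tends to $\pi_j(k,\rho)$. □

Independence is essential. If many light items are all active or all inactive together, the probability of a cover comes arbitrarily close to $\rho$ for every fixed $k$.

**Evaluating the bound** For $\rho<1$ only finitely many $j$ have to be inspected, and for $\rho=1$ the supremum is explicit. Monotonicity statements of the following kind go back to Teicher [16].

**Lemma 3.4.** *Let $k\ge1$. If $0<\rho<1$ and $j\ge k/(1-\rho)$, then $\pi_{j+1}(k,\rho)\le\pi_j(k,\rho)$. For $\rho=1$ the sequence $\pi_j(k,1)$ is nondecreasing with limit $1/2$.*

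*Proof.* The derivative of $\Pr[\mathrm{Poi}(x)\ge j+k+1]$ with respect to $x$ is $\Pr[\mathrm{Poi}(x)=j+k]$. Integrating from $j\rho$ to $(j+1)\rho$ gives
$$\pi_{j+1}-\pi_j=\Pr[\mathrm{Poi}(j\rho)=j+k]\cdot(H_j-1),\qquad H_j=\rho\int_0^1\Big(1+\frac yj\Big)^{j+k}e^{-\rho y}\,dy .$$
Let $u=1-\rho>0$ and $k\le uj$. The integrand is then at most $e^{2uy}$, so
$$H_j\le(1-u)\sum_{i\ge0}\frac{(2u)^i}{(i+1)!}\le(1-u)\sum_{i\ge0}u^i=1 .$$
For $\rho=1$, the inequality $\ln(1+y/j)\ge y/(j+y)\ge y/(j+k)$ gives $H_j\ge1$. The limit $1/2$ follows from the central limit theorem. □

**Corollary 3.5.** *Let $W_1,\dots,W_n$ be independent and nonnegative with finite means. Then*
$$\Pr\Big[\sum_iW_i-\max_iW_i\le\sum_i\mathbb EW_i\Big]\ge\frac12,$$
*and no larger constant is valid for all $n$. Moreover, for $1\le k<n$,*
$$\Pr\Big[r_k(W)>\sum_i\mathbb EW_i\Big]\le\Pr[\mathrm{Poi}(n-k)\ge n]\le e^{-k^2/(2n)} .$$

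*Proof.* The case of total mean $0$ is trivial. Otherwise apply Theorem 3.2 and Lemma 3.4 with $c=\sum_i\mathbb EW_i$ and $\rho=1$. The scenarios in the proof of Theorem 3.3 show that $1/2$ is optimal. Finally, Chernoff's bound gives $\Pr[\mathrm{Poi}(n-k)\ge n]\le e^k(1-k/n)^n\le e^{-k^2/(2n)}$. □

The second statement contains the bound of [7] for independent weights, in the explicit form that $\lceil\sqrt{2n\ln(1/\varepsilon)}\,\rceil$ deletions suffice.

## 4 Gain of Recovery

In [4] the gain of recovery is measured by experiments on the profit. Here we measure it by the load that can safely be admitted, and compute it exactly.

### 4.1 The largest safe load

Without recovery we have $\rho_0(\varepsilon)=\varepsilon$. This load is safe by Markov's inequality, and a single item whose weight is either $0$ or slightly above $c$ rules out any larger one.

Let $\gamma_\varepsilon(a)$ be the $\varepsilon$-quantile of the gamma distribution with shape $a$ and scale $1$. Let $\Phi$ be the standard normal distribution function and $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$.

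**Theorem 4.1.** *Let $k\ge1$. For $1/2\le\varepsilon<1$ we have $\rho_k(\varepsilon)=1$. For $0<\varepsilon<1/2$,*
$$\rho_k(\varepsilon)=\min_{j\ge1}\frac{\gamma_\varepsilon(j+k)}{j}<1. \tag{10}$$
*Furthermore,*

1. *$\rho_k(\varepsilon)\sim\big((k+1)!\,\varepsilon\big)^{1/(k+1)}$ for fixed $k$ and $\varepsilon\to0$;*
2. *$1-\rho_k(\varepsilon)\sim z_\varepsilon^2/(4k)$ for fixed $\varepsilon<1/2$ and $k\to\infty$.*

*Proof.* No load above $1$ is safe, as many equal constant weights show. By Theorem 3.3, a load $\rho\le1$ is safe exactly when $\Pi_k(\rho)\le\varepsilon$. Since $\Pi_k(1)=1/2$, this settles $\varepsilon\ge1/2$.

By (1), the condition $\Pi_k(\rho)\le\varepsilon$ says that $j\rho\le\gamma_\varepsilon(j+k)$ for all $j$. For $\varepsilon<1/2$ the central limit theorem gives $\gamma_\varepsilon(j+k)/j=1-(z_\varepsilon+o(1))/\sqrt j$ with $z_\varepsilon>0$. So the minimum in (10) is attained and is smaller than $1$.

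For the first asymptotic formula, note that $\pi_j\le(j\rho)^{j+k}/(j+k)!\le(e\rho)^{j+k}$. As $\rho\to0$, the terms with $j\ge2$ are therefore uniformly $O(\rho^{k+2})$, while $\pi_1\sim\rho^{k+1}/(k+1)!$. Inverting gives the formula.

For the second, fix $x>0$ and let $\rho=1-x/k$. If $j<k$, Chebyshev's inequality gives $\pi_j\le1/k$. For $j\ge k$ the Poisson mean tends to infinity, so uniformly in these $j$,
$$\pi_j=\Phi\Big(-\frac{k+jx/k}{\sqrt{j\rho}}\Big)+o(1).$$
The minimum of the fraction over $j\ge k$ is attained near $j=k^2/x$ and tends to $2\sqrt x$. Hence $\Pi_k(1-x/k)\to\Phi(-2\sqrt x)$. This limit is strictly decreasing in $x$ and equals $\varepsilon$ at $x=z_\varepsilon^2/4$. The claim follows from the monotonicity of $\Pi_k$. □

Thus, for a fixed risk below $1/2$ and large $k$, doubling the recovery budget halves the capacity that must be held in reserve. Table 1 shows that a few deletions already have a large effect.

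| $\varepsilon\ \backslash\ k$ | 0 | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| 0.05 | 0.05 | 0.36 | 0.65 | 0.77 | 0.86 | 0.93 |
| 0.01 | 0.01 | 0.15 | 0.41 | 0.58 | 0.74 | 0.87 |
| 0.001 | 0.001 | 0.045 | 0.19 | 0.37 | 0.58 | 0.77 |

Table 1: The largest safe load $\rho_k(\varepsilon)$. Values for $k\ge1$ are obtained from (10) and rounded to two significant digits.

### 4.2 Discrete scenario sets

The bound carries over to several scenarios in two ways: the scenarios may be random, or the first stage solution may be. Call a set *recoverable* if it is not an rrKP cover in any of the scenarios.

**Corollary 4.2.** *Let $k\ge1$ and $0<\rho\le1$. In each of the following situations, $X$ is recoverable with probability at least $(1-\Pi_k(\rho))^m$. In each, this bound is best possible when the number of items is unrestricted.*

1. *The set $X$ is fixed, and $m$ snapshots are drawn independently from an independent scenario in which $X$ has load at most $\rho$.*
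2. *There are $m$ fixed scenarios $S$ with nonnegative weights $w^S$ and capacities $c^S>0$. A point $x\in[0,1]^n$ satisfies $\sum_iw_i^Sx_i\le\rho c^S$ for all $S$, and $X$ contains each item $i$ independently with probability $x_i$.*

*Proof.* The first statement follows from Theorem 3.3 and the independence of the snapshots.

For the second, apply Theorem 3.3 to the weights $w_i^S\cdot\mathbf 1[i\in X]$ for each $S$. The events that $X$ is not a cover in $S$ are decreasing in $X$. By Harris' inequality [8], the probability of an intersection of decreasing events under a product measure is at least the product of their probabilities. For tightness, take $m$ copies of the construction in Theorem 3.3 on disjoint item sets, with $x_i=1$ for the items of constant weight. □

## 5 Conclusion

We determined how much protection a first stage constraint on average weights gives in a recoverable robust knapsack with independent weights. For $k\ge1$ deletions and load $\rho\le1$, the worst-case risk is the supremum of the Poisson tails $\Pr[\mathrm{Poi}(j\rho)\ge j+k]$. This yields the largest safe first stage capacity without any assumption on variances, item sizes or the number of items.

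Two refinements remain open. Our bounds are tight as the number of items grows, and we do not know whether the exact bound for a fixed $n$ is $\max_j\Pr[\mathrm{Bin}(n,j\rho/n)\ge j+k]$, taken over $1\le j\le n-k$. Also, if the peak weight does not divide the capacity, (6) applies after rounding the peak up, but we have not determined the exact risk in general.

## References

[1] Y. Beck, C. Büsing, and I. Ljubić. Exact methods for solving k-delete recoverable robust 0-1 problems under budgeted uncertainty. arXiv:2609.29478, 2026.

[2] C. Büsing, S. Goderbauer, A. M. C. A. Koster, and M. Kutschka. Formulations and algorithms for the recoverable Γ-robust knapsack problem. *EURO J. Comput. Optim.*, 7:15–45, 2019.

[3] C. Büsing, A. M. C. A. Koster, and M. Kutschka. Recoverable robust knapsacks: Γ-scenarios. *Proceedings of INOC 2011*. Springer, 2011.

[4] C. Büsing, A. M. C. A. Koster, and M. Kutschka. Recoverable robust knapsacks: the discrete scenario case. Preprint, August 2010. Revised version in *Optim. Lett.*, 5:379–392, 2011.

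[5] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 35:964–984, 2006.

[6] W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang, and Z. Zhou. Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980, 2026.

[7] D. G. Harris, T. Pensyl, A. Srinivasan, and K. Trinh. Dependent randomized rounding for clustering and partition systems with knapsack constraints. arXiv:1709.06995v10, 2024.

[8] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[9] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 27:713–721, 1956.

[10] K. Jogdeo and S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.*, 39:1191–1195, 1968.

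[11] C. Liebchen, M. E. Lübbecke, R. H. Möhring, and S. Stiller. The concept of recoverable robustness, linear programming recovery, and railway applications. *Robust and Online Large-Scale Optimization*, LNCS 5868, pages 1–27. Springer, 2009.

[12] Z. Ling. On Samuels' conjecture. arXiv:2608.18392, 2026.

[13] Z. Nie and J. Wei. On Feige's conjecture. arXiv:2607.24528, 2026.

[14] L. Russo. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete*, 56:229–237, 1981.

[15] S. M. Samuels. On a Chebyshev-type inequality for sums of independent random variables. *Ann. Math. Statist.*, 37:248–259, 1966.

[16] H. Teicher. An inequality on Poisson probabilities. *Ann. Math. Statist.*, 26:147–149, 1955.

[17] N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415, 2026.
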